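\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{mathrsfs}
\usepackage{enumerate}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\def\bbF{\mathbb{F}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\scrG{\mathscr{G}}
\def\scrN{\mathscr{N}}
\def\ol{\overline}
\def\pjbsvd{{\sc pjbsvd}}
\newcommand\ST[3]{{\rm St}_{#1}(#2,#3)}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\T}{T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\allowdisplaybreaks
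\numberwithin{equation}{section}

\title{The Sharp Real--Complex Gap for\\ Principal Joint SVD-type Block Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Principal joint SVD-type block diagonalization maximizes, over a pair of orthonormal matrices, the mass that
several given matrices carry on prescribed diagonal blocks. For real data the pair may be sought over the real
or over the complex numbers. We determine how much the complex optimum can exceed the real one: the supremum of
their ratio, over all real data and all block structures, is $\pi^4/32\approx 3.044$.
The upper bound comes from a deterministic rounding of complex pairs to real pairs.
The matching examples are built from a random unitary matrix. They approach the bound for equal blocks of any size
as the number of blocks grows, and for 1-by-1 blocks they consist of symmetric matrices.
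With a single block, in contrast, the worst ratio is exactly $2$.
Thus, on real data, the NPDo iteration in real arithmetic can be confined to less than $33\%$ of the complex optimum,
whatever its initial pair.

\bigskip
\noindent
{\bf Keywords:}
joint SVD, principal joint SVD-type block diagonalization, Stiefel manifold, complexification, random unitary matrix, NPDo

\smallskip
\noindent
{\bf Mathematics Subject Classification} 15A60; 15A69; 60B20; 65K05; 90C26
\end{abstract}

\clearpage
\tableofcontents

\clearpage
\section{Introduction}\label{sec:intro}
Joint SVD-type block diagonalization looks for one left and one right orthonormal basis in which several matrices
are all nearly block diagonal. A single real matrix has a real SVD, so complex bases are of no help to it.
Two real matrices can already behave differently: $I_2$ and the rotation by a right angle are diagonalized together
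by a pair of unitary matrices, but by no pair of real orthogonal ones.

Specifically, let $B_1,\ldots,B_N$ be $n_1\times n_2$ matrices, and let $\tau_k=(k_1,\ldots,k_t)$ be a {\em partition\/} of
$k\le\min\{n_1,n_2\}$, i.e., a list of positive integers with sum $k$. For $\bbF\in\{\bbR,\bbC\}$, put
$$
\ST{\bbF}{k}{n}=\{P\in\bbF^{n\times k}\,:\,P^{\HH}P=I_k\}.
$$
Split $U=[U_1,\ldots,U_t]$ and $V=[V_1,\ldots,V_t]$ so that $U_i$ and $V_i$ have $k_i$ columns.
The {\em principal joint SVD-type block diagonalization\/} (\pjbsvd) over $\bbF$ is the problem
\begin{equation}\label{eq:opt}
f_{\bbF}(\tau_k):=\max_{U\in\ST{\bbF}{k}{n_1},\,V\in\ST{\bbF}{k}{n_2}}
   \Big\{f(U,V):=\sum_{\ell=1}^N\sum_{i=1}^t\|U_i^{\HH}B_{\ell}V_i\|_{\F}^2\Big\}.
\end{equation}
It is the principal joint SVD when all $k_i=1$, and joint compression when $t=1$.

Li, Wang, and Yang \cite{liwy:2026} posed \eqref{eq:opt} over $\bbC$ and proposed an alternating NPDo iteration for it
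(NPDo stands for nonlinear polar decomposition with orthonormal polar factor dependency).
One advantage of their method is that it works directly on complex Stiefel manifolds. They also point out that, for real
$B_{\ell}$, it can be run on the real Stiefel manifolds. The method and its convergence theory do carry over.
The optimal value need not, and so there is a choice of field to be made even for real data.

Our goal is to find out how much depends on that choice. Let
$$
\gamma(\tau_k):=\sup\frac {f_{\bbC}(\tau_k)}{f_{\bbR}(\tau_k)},
$$
where the supremum is over all $N$, all $n_1,n_2\ge k$, and all {\em real\/} $B_{\ell}$ that are not all zero.
Our main result is
\begin{equation}\label{eq:main}
\sup_{k,\,\tau_k}\gamma(\tau_k)=\frac {\pi^4}{32}=3.044\ldots.
\end{equation}
In more detail, we prove the following.
\begin{itemize}
  \item For real data and any partition, every complex pair can be rounded to a real pair that keeps at least
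        $32/\pi^4$ of its objective value (Theorem~\ref{thm:round}).
  \item For $t$ equal blocks of size $b$, $\gamma(\tau_k)\to\pi^4/32$ as $t\to\infty$, uniformly in $b$.
        The number of matrices in the examples depends on $b$ and the desired accuracy, but not on $t$
        (Theorem~\ref{thm:example} and Corollary~\ref{cor:main}).
  \item For one block, $\gamma(\tau_k)=2$ for every $k$ (Theorem~\ref{thm:oneblock}).
  \item The real Schur form suggests repairing the loss by allowing the real pair larger blocks.
        This does not close the gap. On the same examples and with the same $k$, the ratio stays above $\pi^4/64-o(1)$, where $\pi^4/64\approx 1.522$,
        for all real block structures whose blocks have size $o(k)$ (Theorem~\ref{thm:example}(c)).
\end{itemize}

Earlier work on \eqref{eq:opt} and its relatives is mostly about algorithms. For joint SVD, Congedo, Phlypo, and Pham
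\cite{copp:2011} used power iterations and Sato \cite{sato:2015} a trust-region method. Iterations based on the polar decomposition
are analyzed over $\bbR$ in \cite{yang:2019,yehu:2022} and over $\bbC$ in \cite{lizh:2019,liwy:2026}.
Dependence on the field is known for $k=1$, where $f_{\bbF}$ is the squared spectral norm of a third-order tensor.
Friedland and Lim \cite[section~6]{frli:2018} give a real tensor for which the ratio is $2$; see \cite{bide:2025,jopi:2022} for
related comparisons of the two fields. For general $k$, the usual way of complexifying multilinear maps (cf.\ \cite{must:1999}) bounds the ratio by $8$
(Remark~\ref{rk:eight}). We are not aware of earlier work that narrows the range $[2,8]$ for the left-hand side of \eqref{eq:main}.

The constant in \eqref{eq:main} equals $2\,(\pi^2/8)^2$, and $\pi^2/8$ is familiar from rounding unit vectors in the plane to signs
\cite[Theorem~3]{brbt:2009}. Such two-dimensional rounding goes back to Krivine \cite{kriv:1979}, and
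Naor, Regev, and Vidick \cite[section~3]{narv:2014} applied it to the eigenvalues of unitary matrices.
Our upper bound is an adaptation of that idea.
Most of the work here goes into the examples. In \eqref{eq:opt} all blocks see the same matrices, so a real pair
need not follow the complex solution column by column. It may drop some components, use others twice, or mix them, and we must show that
none of this pays.

The paper proceeds as follows. Section~\ref{sec:prelim} collects the tools. In section~\ref{sec:round}, we present the rounding and settle
the case of one block. The examples are constructed in section~\ref{sec:sharp}, which ends with their consequences for the NPDo approach.
Section~\ref{sec:concl} lists what remains open.

{\bf Notation.}
The imaginary unit is $\iota$. For a matrix $X$, we write $X^{\T}$, $X^{\HH}$, and $\ol X$ for its transpose, conjugate transpose, and
conjugate, and $\RE X$ and $\IM X$ for its entrywise real and imaginary parts.
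The spectral, Frobenius, and trace norms are $\|X\|_2$, $\|X\|_{\F}$, and $\|X\|_{\tr}$, and
$\|X\|_{S_p}^p$ is the sum of the $p$th powers of the singular values of $X$.
By $X\succeq 0$ we mean that $X$ is Hermitian positive semidefinite. The $a$th coordinate vector is $e_a$.
A {\em Haar unitary matrix\/} is one drawn uniformly from the unitary group.

\section{Preliminaries}\label{sec:prelim}
All of our real examples are the real and imaginary parts of complex matrices. By the parallelogram law,
\begin{equation}\label{eq:split}
\|U^{\HH}(\RE C)V\|_{\F}^2+\|U^{\HH}(\IM C)V\|_{\F}^2
  =\tfrac 12\|U^{\HH}CV\|_{\F}^2+\tfrac 12\|U^{\HH}\ol CV\|_{\F}^2 .
\end{equation}
This quantity is always at least $\frac 12\|U^{\HH}CV\|_{\F}^2$, and it equals $\|U^{\T}CV\|_{\F}^2$ if $U$ and $V$ are real.

We will use three results from the literature.

\begin{lemma}[{\cite[Corollary~17]{meme:2013}}]\label{lm:conc}
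Let $Q$ be an $n\times n$ Haar unitary matrix, and let $F$ be a real function on the unitary group that is $L$-Lipschitz in the Frobenius norm. Then
$\bbP\big(F(Q)\ge\bbE F(Q)+s\big)\le\exp\big(-ns^2/(12L^2)\big)$ for $s>0$.
\end{lemma}

\begin{lemma}[\cite{bhki:1990}]\label{lm:BK}
For a block matrix $G=[G_{gj}]$ and $1\le p\le 2$, we have $\|G\|_{S_p}^p\le\sum_{g,j}\|G_{gj}\|_{S_p}^p$.
\end{lemma}

The blocks in Lemma~\ref{lm:BK} may be rectangular, as is seen by padding them with zeros.

\begin{lemma}[\cite{prek:1973}]\label{lm:prekopa}
If $K(v,w)$ is log-concave on $\bbR^2$, then $\int_{\bbR}K(v,w)\,dw$ is log-concave in $v$.
\end{lemma}

The next lemma is a consequence of standard representation theory, for which we refer to \cite[Lecture~15]{fuha:1991}.
We identify the exterior power $\bigwedge^p\bbC^n$ with $\bbC^{\binom np}$, so that the coordinates of $w_1\wedge\cdots\wedge w_p$ are the
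$p\times p$ minors of $[w_1,\ldots,w_p]$.

\begin{lemma}\label{lm:schur}
Let $p,q\ge 0$ with $p+q\le n$, let $[w_1,\ldots,w_n]$ be a Haar unitary matrix, and let
$$
z=(w_1\wedge\cdots\wedge w_p)\otimes(\ol w_{p+1}\wedge\cdots\wedge\ol w_{p+q}).
$$
Then, for every fixed vector $\xi$,
$$
\bbE\,|\xi^{\T}z|^2\le\frac {(n+1)\,\|\xi\|_2^2}{\binom np\binom nq}.
$$
\end{lemma}

\begin{proof}
Let a unitary matrix $Q$ act by $\bigwedge^pQ\otimes\bigwedge^q\ol Q$. Then $z$ is uniformly distributed on the orbit of the unit vector
$(e_1\wedge\cdots\wedge e_p)\otimes(e_{n-q+1}\wedge\cdots\wedge e_n)$. This is a highest weight vector, and its weight
$(1,\ldots,1,0,\ldots,0,-1,\ldots,-1)$ has $p$ entries $1$ and $q$ entries $-1$. The orbit therefore spans an irreducible subspace, whose dimension is
$$
d=\binom np\binom nq-\binom n{p-1}\binom n{q-1}
 =\binom np\binom nq\frac {(n+1)(n+1-p-q)}{(n+1-p)(n+1-q)}
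 \ge\frac 1{n+1}\binom np\binom nq .
$$
By Schur's lemma, $\bbE\,zz^{\HH}$ is $1/d$ times the orthogonal projector onto this subspace.
\end{proof}

\section{From Complex Pairs to Real Pairs}\label{sec:round}
Throughout this section, all $B_{\ell}$ are real.

\subsection{The rounding}
We first move everything that is complex in an orthonormal matrix into one diagonal factor. For square matrices this factorization is classical.

\begin{lemma}\label{lm:factor}
Every $U\in\ST{\bbC}{k}{n}$ can be written as
\begin{equation}\label{eq:LER}
U=L\diag(e^{\iota\theta_1},\ldots,e^{\iota\theta_r})R,\quad L\in\ST{\bbR}{r}{n},\quad R\in\ST{\bbR}{k}{r},
\end{equation}
with real $\theta_a$ and $k\le r\le\min\{2k,n\}$.
\end{lemma}

\begin{proof}
Let $S\in\ST{\bbR}{r}{n}$ be a basis matrix of the column space of $[\RE U,\IM U]$. Then $U=S(S^{\T}U)$, and $S^{\T}U$ has orthonormal columns.
Complete $S^{\T}U$ to a unitary matrix $Z\in\bbC^{r\times r}$.
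The matrix $Z^{\T}Z$ is symmetric and unitary, so its real and imaginary parts are real symmetric matrices that commute.
Hence $Z^{\T}Z=O_2E^2O_2^{\T}$ with $O_2$ real orthogonal and $E$ diagonal and unitary.
The unitary matrix $O_1=ZO_2E^{-1}$ satisfies $O_1^{\T}O_1=I_r$, and so it is real.
Since $Z=O_1EO_2^{\T}$, we may take $L=SO_1$ and let $R$ consist of the first $k$ columns of $O_2^{\T}$.
\end{proof}

With \eqref{eq:LER} and the convention $\sign 0=1$, define
\begin{equation}\label{eq:Xphi}
X(\phi)=L\diag\big(\sign\cos(\phi-\theta_1),\ldots,\sign\cos(\phi-\theta_r)\big)R\in\ST{\bbR}{k}{n}.
\end{equation}
The points $\theta_a+\pi/2$ cut the circle $\bbR/\pi\mathbb{Z}$ into at most $r$ open arcs, and on each arc $X(\phi)$ is constant up to
an overall sign. That sign does not affect $f$. This leads to Algorithm~\ref{alg:round}.

\begin{algorithm}[t]
\caption{Rounding a complex pair for \eqref{eq:opt} to a real pair}
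\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE real $B_1,\ldots,B_N$, a partition $\tau_k$, and $(U,V)\in\ST{\bbC}{k}{n_1}\times\ST{\bbC}{k}{n_2}$;
\ENSURE $(X,Y)\in\ST{\bbR}{k}{n_1}\times\ST{\bbR}{k}{n_2}$.
\STATE factor $U$ and $V$ as in Lemma~\ref{lm:factor};
\STATE form $X(\phi)$ from $U$ by \eqref{eq:Xphi}, for one $\phi$ in each arc;
\STATE form $Y(\psi)$ from $V$ in the same way;
\RETURN the pair with the largest value of $f$ among these at most $4k^2$ pairs $(X(\phi),Y(\psi))$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:round}
For real $B_{\ell}$ and any partition $\tau_k$, the output of Algorithm~\ref{alg:round} satisfies
$$
f(X,Y)\ge\frac {32}{\pi^4}\,f(U,V).
$$
In particular, $\gamma(\tau_k)\le\pi^4/32$.
\end{theorem}

\begin{proof}
Let $\phi$ and $\psi$ be independent and uniform on $[0,2\pi)$. Since
$$
\bbE\big[e^{\iota\phi}\sign\cos(\phi-\theta)\big]=e^{\iota\theta}\,\bbE|\cos\phi|=\frac 2{\pi}\,e^{\iota\theta},
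$$
we have $\bbE[e^{\iota\phi}X(\phi)]=\frac 2{\pi}U$ and $\bbE[e^{\iota\psi}Y(\psi)]=\frac 2{\pi}V$. By independence,
$$
\bbE\big[e^{\iota(\psi-\phi)}X(\phi)^{\T}B_{\ell}Y(\psi)\big]=\frac 4{\pi^2}\,U^{\HH}B_{\ell}V .
$$
Let $g(\phi,\psi)$ be any entry of $X(\phi)^{\T}B_{\ell}Y(\psi)$. It is real, so its Fourier coefficients against the two orthonormal functions
$e^{\pm\iota(\psi-\phi)}$ have the same modulus. Bessel's inequality gives
$\bbE\,g^2\ge 2\,|\bbE[e^{\iota(\psi-\phi)}g]|^2$. Summing over $\ell$ and over the entries of the diagonal blocks yields
$$
\bbE f(X(\phi),Y(\psi))\ge 2\Big(\frac 4{\pi^2}\Big)^2f(U,V).
$$
The best candidate is at least as good as this average.
\end{proof}

\begin{remark}\label{rk:eight}
Two comments on the proof are in order.
\begin{enumerate}[(i)]
  \item One could use $\RE(e^{-\iota\phi}U)$ in place of $X(\phi)$. It is a contraction, hence a convex combination of real orthonormal matrices, and $f$ is convex in each argument.
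        This replaces $2/\pi$ by $1/2$ and gives only $\gamma(\tau_k)\le 8$.
  \item The positions of the entries being summed play no role. Thus Theorem~\ref{thm:round} also covers the rectangular blocks proposed in \cite[section~6]{liwy:2026}.
\end{enumerate}
\end{remark}

\subsection{The case of one block}
For $t=1$, only the column spaces of $U$ and $V$ matter, and the ratio is the same as for $k=1$.

\begin{theorem}\label{thm:oneblock}
If $\tau_k=(k)$, then $\gamma(\tau_k)=2$.
\end{theorem}

\begin{proof}
For Hermitian $P_1$ and $P_2$, let $\omega(P_1,P_2)=\sum_{\ell}\tr(P_1B_{\ell}P_2B_{\ell}^{\T})$. This form is real and bilinear, it is nonnegative when
$P_1,P_2\succeq 0$, and $\omega(\ol P_1,\ol P_2)=\omega(P_1,P_2)$. With $P_1=UU^{\HH}$ and $P_2=VV^{\HH}$,
$$
\omega(\RE P_1,\RE P_2)=\tfrac 12\,\omega(P_1,P_2)+\tfrac 12\,\omega(P_1,\ol P_2)\ge\tfrac 12 f(U,V).
$$
Each $\RE P_i$ is real symmetric, with eigenvalues in $[0,1]$ that sum to $k$. It is therefore a convex combination of real orthogonal
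projectors of rank $k$, and so $\omega(\RE P_1,\RE P_2)\le f_{\bbR}(\tau_k)$. This proves $\gamma(\tau_k)\le 2$.

Conversely, let $U=[u_1,\ldots,u_k]=2^{-1/2}[I_k,\,\iota I_k]^{\T}$, and take as data the real and imaginary parts of all
$u_{\alpha}u_{\beta}^{\T}$. By \eqref{eq:split}, $f(U,\ol U)\ge k^2/2$. Because $\RE(UU^{\HH})=I_{2k}/2$, every real pair has
$f(X,Y)=\|X^{\T}U\|_{\F}^2\|Y^{\T}U\|_{\F}^2=k^2/4$.
\end{proof}

\section{Sharpness Analysis}\label{sec:sharp}
We will hide the complex solution in a Haar unitary matrix $Q$. In the simplest version, the data are the real and imaginary parts of
$q_aq_a^{\T}$ for the columns $q_a$ of $Q$. The real optimum is then bounded by the maximum of $\sum_{a,j}|q_a^{\T}x_j|^4$ over real orthonormal
bases $\{x_j\}$. By duality, such a sum is controlled by trace norms $\|\RE(QC)\|_{\tr}$ with sparse $C$.
We first bound the expected trace norm for a fixed $C$, then make the bound uniform, and finally build the data.

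\subsection{The expected trace norm}
We reach the trace norm through expected determinants. Their use as a finite substitute for free probability is in the spirit of
\cite{mass:2022}, although no result from there is needed.

\begin{lemma}\label{lm:det}
Let $1\le r\le n$, let $C\in\bbC^{n\times r}$ have unit columns, and let $M=\RE(QC)$, where $Q$ is an $n\times n$ Haar unitary matrix. Then
$$
\bbE\det(M^{\T}M)\le(2n+1)^4\,\binom nr\Big/\binom {2n}r .
$$
\end{lemma}

\begin{proof}
Let $\Delta$ be the determinant of the first $r$ rows of $M$. The rows of $Q$ are exchangeable, so the Cauchy--Binet formula gives
$\bbE\det(M^{\T}M)=\binom nr\,\bbE\Delta^2$.

Let $w_a^{\T}$ be the $a$th row of $Q$. The $a$th row of $M$ is $\frac 12(w_a^{\T}C+\ol w_a^{\T}\ol C)$. Hence
$$
\Delta=2^{-r}\sum_{S\subseteq\{1,\ldots,r\}}\Delta_S,
$$
where $\Delta_S$ is the determinant whose $a$th row is $w_a^{\T}C$ for $a\in S$ and $\ol w_a^{\T}\ol C$ otherwise.
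Multiplying $w_a$ by $e^{\iota\theta}$ preserves the law of $Q$, and it multiplies $\Delta_S$ by $e^{\iota\theta}$ if $a\in S$ and by $e^{-\iota\theta}$ otherwise.
Thus $\bbE[\Delta_S\ol{\Delta_{S'}}]=0$ for $S\ne S'$, and
\begin{equation}\label{eq:det-1}
\bbE\Delta^2=4^{-r}\sum_{p=0}^r\binom rp\,\bbE\,|\Delta_{\{1,\ldots,p\}}|^2 .
\end{equation}

Write $q=r-p$, and let $C_I$ denote the rows of $C$ indexed by $I$. Let $\xi_p$ be the vector with coordinates
$$
\xi_p(I,J)=\det\begin{bmatrix} C_I\\ \ol C_J\end{bmatrix},\qquad I,J\subseteq\{1,\ldots,n\},\quad |I|=p,\quad |J|=q.
$$
Expanding each row by linearity shows that $\Delta_{\{1,\ldots,p\}}=\xi_p^{\T}z$, with $z$ as in Lemma~\ref{lm:schur}.
For $0\le x\le 1$, the Cauchy--Binet formula also gives
$$
\sum_{p=0}^r x^p(1-x)^{q}\,\|\xi_p\|_2^2=\det\big(x\,C^{\HH}C+(1-x)\,C^{\T}\ol C\big)\le 1,
$$
where the inequality holds because the matrix is positive semidefinite with trace $r$.
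Fix $p$ and take $x=p/r$. Then $p$ is a mode of the binomial distribution with parameters $r$ and $x$, so
$\binom rpx^p(1-x)^q\ge 1/(r+1)$. It follows that $\|\xi_p\|_2^2\le(r+1)\binom rp$. Now \eqref{eq:det-1} and Lemma~\ref{lm:schur} yield
\begin{equation}\label{eq:det-2}
\bbE\Delta^2\le(n+1)(r+1)\sum_{p=0}^r\frac {4^{-r}\binom rp^2}{\binom np\binom nq}.
\end{equation}

By Vandermonde's identity,
$$
\binom {2n-r}{n-p}\ge\binom rq\binom {2n-2r}{n-r}\ge\binom rp\frac {4^{n-r}}{2n+1}.
$$
Together with $\binom {2n}n\le 4^n$, this gives
$$
\frac {\binom np\binom nq}{\binom {2n}r}=\frac {\binom rp\binom {2n-r}{n-p}}{\binom {2n}n}\ge\frac {4^{-r}\binom rp^2}{2n+1}.
$$
So each of the $r+1$ summands in \eqref{eq:det-2} is at most $(2n+1)/\binom {2n}r$, and the lemma follows.
\end{proof}

The following scalar inequality is what prevents a real pair from gaining by treating the components unevenly. There is little room in it:
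the proof uses $3<\pi<10/3$.

\begin{lemma}\label{lm:scalar}
For all $\lambda\ge 0$,
\begin{equation}\label{eq:h}
h(\lambda):=\frac 1{\pi}\int_1^{\infty}\frac {2\lambda}{\rho^2-1+2\lambda}\,d\rho
   \le\frac 12+\frac 3{2\pi}\big(\lambda^{2/3}-1\big).
\end{equation}
\end{lemma}

\begin{proof}
The integrals $J_j=\int_1^{\infty}(\rho^2+1)^{-j}d\rho$ are $J_1=\frac {\pi}4$, $J_2=\frac {\pi}8-\frac 14$, and $J_3=\frac {3\pi}{32}-\frac 14$. Hence
$$
h(1)=\tfrac 12,\qquad \pi h'(1)=2(J_1-2J_2)=1,\qquad \pi h''(1)=-8(J_2-2J_3)=\tfrac {\pi}2-2 .
$$
Let $D(\lambda)$ be the right-hand side of \eqref{eq:h} minus $h(\lambda)$. It is continuous on $[0,\infty)$, with $D(1)=0$ and $D(0)=\frac 12-\frac 3{2\pi}>0$. For $\lambda>0$,
$$
D'(\lambda)=\frac {1-\chi(\lambda)}{\pi\lambda^{1/3}},\quad\mbox{where}\quad \chi(\lambda):=\pi\lambda^{1/3}h'(\lambda).
$$
The substitution $\rho^2=1+2e^w$ gives
$$
\chi(e^v)=\int_{\bbR}\frac {e^{v/3}\,e^{2w}}{(e^w+e^v)^2\,(1+2e^w)^{1/2}}\,dw .
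$$
The integrand is log-concave in $(v,w)$, because $\log(e^w+e^v)$ and $\log(1+2e^w)$ are convex.
By Lemma~\ref{lm:prekopa}, $\log\chi(e^v)$ is concave in $v$. At $v=0$ it has value $0$ and derivative $\frac 13+\frac {\pi}2-2<0$.
Consequently $\{\lambda>0:\chi(\lambda)\ge 1\}$ is an interval with right endpoint $1$.
Let $\lambda_0\ge 0$ be its left endpoint. Then $D$ is nondecreasing on $[0,\lambda_0]$, nonincreasing on $[\lambda_0,1]$, and nondecreasing on $[1,\infty)$.
Therefore $D\ge\min\{D(0),D(1)\}=0$.
\end{proof}

\begin{theorem}\label{thm:trace}
Let $Q$ be an $n\times n$ Haar unitary matrix, let $C\in\bbC^{n\times n}$, and let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $\RE(C^{\HH}C)$. Then
\begin{equation}\label{eq:trace}
\bbE\,\|\RE(QC)\|_{\tr}\le\frac n{2\pi}+\frac 3{2\pi}\sum_{a=1}^n\lambda_a^{2/3}+2\,\|C\|_{\F}\sqrt{\log(2n+1)} .
\end{equation}
\end{theorem}

\begin{proof}
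Assume $C\ne 0$. Neither side of \eqref{eq:trace} changes if $C$ is multiplied on the right by a real orthogonal matrix.
So we may assume that the $a$th column of $C$ has squared norm $\lambda_a$. Let $M=\RE(QC)$.
Since $\int_0^{\infty}\log(1+\sigma^2/s^2)\,ds=\pi\sigma$ for $\sigma\ge 0$,
\begin{equation}\label{eq:trace-1}
\|M\|_{\tr}=\frac 1{\pi}\int_0^{\infty}\log\det(I+s^{-2}M^{\T}M)\,ds .
\end{equation}

For $0<y<1$ and $0\le r\le n$, we have $\binom {2n-r}n\,y^{n-r}(1-y)^n\le 1$, and thus
$$
\frac {\binom nr}{\binom {2n}r}=\frac {\binom {2n-r}n}{\binom {2n}n}\le(2n+1)\,\frac {y^r}{[4y(1-y)]^n}.
$$
Expand $\det(I+s^{-2}M^{\T}M)$ into principal minors. Apply Lemma~\ref{lm:det} to each nonempty minor, after normalizing the columns of $C$ that it involves
(a minor involving a zero column vanishes). We get
\begin{equation}\label{eq:trace-2}
\bbE\det(I+s^{-2}M^{\T}M)\le\frac {(2n+1)^5}{[4y(1-y)]^n}\prod_{a=1}^n\Big(1+\frac {y\lambda_a}{s^2}\Big).
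\end{equation}
We parametrize $s\in(0,\infty)$ by $\rho\in(1,\infty)$ and choose $y$ as follows:
$$
s=\frac {\rho^2-1}{2\rho},\quad y=\frac {\rho^2-1}{2\rho^2},\quad\mbox{so that}\quad
4y(1-y)=1-\rho^{-4},\quad\frac y{s^2}=\frac 2{\rho^2-1}.
$$
By Jensen's inequality and \eqref{eq:trace-2}, the expectation of the integrand in \eqref{eq:trace-1} is at most $5\log(2n+1)+\Theta(s)$, where
$$
\Theta(s)=-n\log(1-\rho^{-4})+\sum_{a=1}^n\log\Big(1+\frac {2\lambda_a}{\rho^2-1}\Big)\ge 0 .
$$
We use this bound for $s\le s_0:=\|C\|_{\F}/\sqrt{\log(2n+1)}$. For $s>s_0$, we use instead that the integrand is at most
$\|M\|_{\F}^2/s^2\le\|C\|_{\F}^2/s^2$. Hence
\begin{equation}\label{eq:trace-3}
\bbE\,\|M\|_{\tr}\le\frac 1{\pi}\int_0^{\infty}\Theta(s)\,ds+\frac 6{\pi}\,\|C\|_{\F}\sqrt{\log(2n+1)} .
\end{equation}

Integration by parts, in which all boundary terms vanish, gives
\begin{align*}
-\frac 1{\pi}\int_0^{\infty}\log(1-\rho^{-4})\,ds&=\frac 1{\pi}\int_1^{\infty}\frac {2\,d\rho}{\rho^2(\rho^2+1)}=\frac 2{\pi}-\frac 12,\\
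\frac 1{\pi}\int_0^{\infty}\log\Big(1+\frac {2\lambda}{\rho^2-1}\Big)\,ds&=\frac 1{\pi}\int_1^{\infty}\frac {2\lambda\,d\rho}{\rho^2-1+2\lambda}=h(\lambda).
\end{align*}
Substituting these into \eqref{eq:trace-3} and applying Lemma~\ref{lm:scalar} yields \eqref{eq:trace}.
\end{proof}

\subsection{A bound for all real orthogonal matrices}
Given a partition $(d_1,\ldots,d_m)$ of $n$, split a unitary matrix as $Q=[Q^{[1]},\ldots,Q^{[m]}]$, where $Q^{[g]}$ has $d_g$ columns. Let
\begin{equation}\label{eq:W}
W_g=[\RE Q^{[g]},\IM Q^{[g]}]\in\bbR^{n\times 2d_g},\qquad W=[W_1,\ldots,W_m]\in\bbR^{n\times 2n}.
\end{equation}
Note that $WW^{\T}=\RE(QQ^{\HH})=I_n$.

\begin{theorem}\label{thm:fourth}
For every $\epsilon\in(0,1)$ there is $\delta>0$ with the following property.
For every $n$ and every partition $(d_1,\ldots,d_m)$ of $n$ with all $d_g\le\delta n$, there is a unitary $Q\in\bbC^{n\times n}$ such that
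\begin{equation}\label{eq:fourth}
\sum_{g,j}\|W_g^{\T}X_j\|_{S_4}^4\le\Big(\frac {16}{\pi^4}+\epsilon\Big)n
\end{equation}
for every real orthogonal $X\in\bbR^{n\times n}$ and every splitting $X=[X_1,X_2,\ldots]$ into blocks of at most $\delta n$ columns.
\end{theorem}

\begin{proof}
Let $c=2/\pi$ and $\eta=\epsilon/20$, and draw $Q$ from the Haar measure. We will choose $\delta$ depending only on $\eta$.
Since $n\ge 1/\delta$, a small $\delta$ also makes $n$ large.

{\em Step 1: a fixed test matrix.}
For $G\in\bbR^{2n\times n}$, let $F(Q,G)=\|WG\|_{\tr}$. Then
\begin{subequations}\label{eq:lip}
\begin{align}
|F(Q,G)-F(Q',G)|&\le\|G\|_{\F}\,\|Q-Q'\|_{\F}, \label{eq:lip-1}\\
|F(Q,G)-F(Q,G')|&\le\sqrt n\,\|G-G'\|_{\F}. \label{eq:lip-2}
\end{align}
\end{subequations}
Sorting the rows of $G$ into two $n\times n$ matrices, we can write $WG=(\RE Q)G_{\rm re}+(\IM Q)G_{\rm im}$.
With $C=G_{\rm re}-\iota G_{\rm im}$, we have $WG=\RE(QC)$ and $\RE(C^{\HH}C)=G^{\T}G$.
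If $\|G\|_{\F}\le 4\sqrt n$ and $\delta$ is small enough, Theorem~\ref{thm:trace} therefore gives
\begin{equation}\label{eq:mean}
\bbE F(Q,G)\le\frac c4\,n+\frac {3c}4\,\|G\|_{S_{4/3}}^{4/3}+\eta n .
\end{equation}

{\em Step 2: all test matrices of small total block rank.}
Divide the rows of $G$ into blocks of sizes $2d_1,\ldots,2d_m$. Let $\scrG$ be the set of all $G$ with $\|G\|_{\F}\le 4\sqrt n$ for which
the columns can be split into consecutive blocks of size at most $\delta n$ so that the resulting blocks $G_{gj}$ satisfy
$$
\sum_{g,j}\rank(G_{gj})\le\nu:=n/\eta^2 .
$$
There are at most $2^n$ splittings of the columns. Each has at most $n^2$ blocks, and hence at most $(n^2+1)^{\nu}$ admissible lists of ranks.

Fix a splitting and the ranks, and write $G_{gj}=K_{gj}O_{gj}^{\T}$, where $O_{gj}$ has $\rank(G_{gj})$ orthonormal columns.
The tuple $(K_{gj})$ lies in a Euclidean ball of radius $4\sqrt n$ and dimension at most $2\delta n\nu$.
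The tuple $(O_{gj})$ lies in the unit ball of the norm $\max_{g,j}\|O_{gj}\|_2$, on a space of dimension at most $\delta n\nu$.
By the usual volume argument, a ball of radius $\varrho$ in a real normed space of dimension $d$ contains an $\eta\varrho$-net with at most $(3/\eta)^d$ points.
Replacing both tuples by their nearest net points produces a matrix $G'$ with
$$
\|G'\|_{\F}\le 4\sqrt n,\qquad \|G-G'\|_{\F}\le 8\eta\sqrt n .
$$
Let $\scrN$ be the set of all $G'$ obtained in this way. If $\delta$ is small enough, then
$$
\log|\scrN|\le n\log 2+\frac n{\eta^2}\log(n^2+1)+\frac {3\delta n^2}{\eta^2}\log\frac 3{\eta}\le\frac {\eta^2n^2}{384}.
$$

By Lemma~\ref{lm:conc} and \eqref{eq:lip-1}, for each $G'\in\scrN$ the probability that $F(Q,G')$ exceeds its mean by $\eta n$ is at most $\exp(-\eta^2n^2/192)$.
So, with probability at least $1-\exp(-\eta^2n^2/384)$, this happens for no $G'\in\scrN$. Fix such a $Q$.
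Passing from $G'$ to $G$ changes $F$ and its mean by at most $8\eta n$ each, by \eqref{eq:lip-2}. With \eqref{eq:mean}, we obtain
\begin{equation}\label{eq:uniform}
\|WG\|_{\tr}\le\frac c4\,n+\frac {3c}4\,\|G\|_{S_{4/3}}^{4/3}+18\eta n\quad\mbox{for all $G\in\scrG$}.
\end{equation}

{\em Step 3: duality.}
Let $X=[X_1,X_2,\ldots]$ be as in the statement, and take the SVDs
$$
W_g^{\T}X_j=\sum_a\sigma_{gja}\,u_{gja}v_{gja}^{\T}.
$$
Since $W^{\T}X$ has orthonormal columns, all $\sigma_{gja}\le 1$ and $\sum_{g,j,a}\sigma_{gja}^2=n$. Define
$$
G_{gj}=c^{-3}\sum_{a:\,\sigma_{gja}>\eta}\sigma_{gja}^3\,u_{gja}v_{gja}^{\T},
\qquad
\Phi=\sum_{g,j,a:\,\sigma_{gja}>\eta}\sigma_{gja}^4 .
$$
At most $n/\eta^2$ of the singular values exceed $\eta$, and $\|G\|_{\F}\le c^{-3}\sqrt n\le 4\sqrt n$. Hence $G=[G_{gj}]\in\scrG$.
By Lemma~\ref{lm:BK}, $\|G\|_{S_{4/3}}^{4/3}\le c^{-4}\Phi$. Now \eqref{eq:uniform} gives
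$$
c^{-3}\Phi=\tr(X^{\T}WG)\le\|WG\|_{\tr}\le\frac c4\,n+\frac 34\,c^{-3}\Phi+18\eta n,
$$
that is, $\Phi\le(c^4+72c^3\eta)n\le(c^4+19\eta)n$.
The singular values that do not exceed $\eta$ contribute at most $\eta^2n$ to the left-hand side of \eqref{eq:fourth}.
Since $19\eta+\eta^2\le\epsilon$, this proves \eqref{eq:fourth}.
\end{proof}

\subsection{The examples}

\begin{theorem}\label{thm:example}
For every $\epsilon\in(0,1)$ there is an integer $m$ with the following property.
Let $b\ge 1$, $t\ge m$, $k=tb$, $\tau_k=(b,\ldots,b)$, and $n_1,n_2\ge k$.
Then there are $N=2mb^2$ matrices $B_{\ell}\in\bbR^{n_1\times n_2}$ such that
\begin{enumerate}[{\rm (a)}]
  \item $f_{\bbC}(\tau_k)\ge k/2$;
  \item $f_{\bbR}(\tau_k)\le(16/\pi^4+\epsilon)\,k$;
  \item $f_{\bbR}(\tau_k')\le 2\,(16/\pi^4+\epsilon)\,k$ for every partition $\tau_k'$ of $k$ whose parts are at most $k/m$.
\end{enumerate}
If $b=1$ and $n_1=n_2$, all $B_{\ell}$ are symmetric.
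\end{theorem}

\begin{proof}
It suffices to treat $n_1=n_2=k$. Indeed, pad $k\times k$ data with zeros. Then $f$ depends only on the top $k\times k$ submatrices of its two arguments.
For a real pair these are contractions, hence convex combinations of real orthogonal matrices, and $f$ is convex in each argument.
So padding does not increase $f_{\bbR}$, and it clearly does not decrease $f_{\bbC}$.

Take $\delta$ from Theorem~\ref{thm:fourth} and let $m=\lceil 2/\delta\rceil$.
Divide $\{1,\ldots,t\}$ into $m$ groups $T_1,\ldots,T_m$ of consecutive indices, each of size $\lfloor t/m\rfloor$ or $\lceil t/m\rceil$.
Then $d_g:=b\,|T_g|\le 2k/m\le\delta k$. Let $Q$ be the unitary matrix given by Theorem~\ref{thm:fourth} for $n=k$ and these $d_g$.
Split $Q=[Q_1,\ldots,Q_t]$ according to $\tau_k$, so that $Q^{[g]}$ consists of the $Q_i$ with $i\in T_g$.
For $1\le\alpha\le b$, let $P_{g\alpha}\in\bbC^{k\times|T_g|}$ consist of the $\alpha$th columns of these $Q_i$, in order.
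Our data are the real and imaginary parts of
\begin{equation}\label{eq:data}
C_{g\alpha\beta}=b^{-1/2}\,P_{g\alpha}P_{g\beta}^{\T},\qquad 1\le g\le m,\quad 1\le\alpha,\beta\le b .
\end{equation}
They are symmetric when $b=1$.

For $i\in T_g$ we have $Q_i^{\HH}C_{g\alpha\beta}\ol Q_i=b^{-1/2}e_{\alpha}e_{\beta}^{\T}$. By \eqref{eq:split},
$f(Q,\ol Q)\ge\frac 12\,t\,b^2\,b^{-1}=k/2$. This proves item (a).

Next let $X$ and $Y$ be real orthogonal, and split both according to a partition whose parts are at most $k/m$.
This includes $\tau_k$, because $t\ge m$. Define
$$
A_{gj}(X)=\sum_{\alpha=1}^bP_{g\alpha}^{\HH}X_jX_j^{\T}P_{g\alpha}\succeq 0,\qquad M_{gj}=W_g^{\T}X_j .
$$
By \eqref{eq:split}, the objective for this partition is
\begin{align}
f(X,Y)=\sum_{g,j,\alpha,\beta}\|X_j^{\T}C_{g\alpha\beta}Y_j\|_{\F}^2
  &=\frac 1b\sum_{g,j}\tr\Big(A_{gj}(X)\,\ol{A_{gj}(Y)}\Big) \nonumber\\
  &\le\frac 1{2b}\sum_{g,j}\Big(\|A_{gj}(X)\|_{\F}^2+\|A_{gj}(Y)\|_{\F}^2\Big). \label{eq:realvalue}
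\end{align}

For item (b), each $M_{gj}$ has $b$ columns, and so
$$
\|A_{gj}(X)\|_{\F}^2\le\big(\tr A_{gj}(X)\big)^2=\|M_{gj}\|_{\F}^4\le b\,\|M_{gj}\|_{S_4}^4 .
$$
The same holds for $Y$. Item (b) now follows from \eqref{eq:realvalue} and \eqref{eq:fourth}.

Finally for item (c), let $H=(Q^{[g]})^{\HH}X_j$ and $Z=H^{\HH}H\succeq 0$, so that $\RE Z=M_{gj}^{\T}M_{gj}$.
The $b$ summands of $A_{gj}(X)$ are disjoint principal submatrices of $HH^{\HH}$. Moreover,
$2\|\RE Z\|_{\F}^2=\|Z\|_{\F}^2+\tr(Z\ol Z)\ge\|Z\|_{\F}^2$. Therefore
$$
\|A_{gj}(X)\|_{\F}^2\le b\,\|HH^{\HH}\|_{\F}^2=b\,\|Z\|_{\F}^2\le 2b\,\|M_{gj}\|_{S_4}^4,
$$
and \eqref{eq:realvalue} and \eqref{eq:fourth} give item (c).
\end{proof}

\begin{corollary}\label{cor:main}
For $\tau_k=(b,\ldots,b)$ with $t$ parts, $\gamma(\tau_k)\to\pi^4/32$ as $t\to\infty$, uniformly in $b$.
In particular, \eqref{eq:main} holds.
\end{corollary}

\begin{proof}
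Theorems~\ref{thm:round} and~\ref{thm:example} give $(32/\pi^4+2\epsilon)^{-1}\le\gamma(\tau_k)\le\pi^4/32$ for $t\ge m$, and $m$ depends only on $\epsilon$.
\end{proof}

\subsection{Real {\em vs.} complex NPDo}
Each step of \cite[Algorithm~3.1]{liwy:2026} replaces $U$ or $V$ by an orthonormal polar factor of the partial gradient $\nabla_Uf$ or $\nabla_Vf$.
For real data, our theorems say the following about the two ways of running it.
\begin{enumerate}
  \item At a real pair both partial gradients are real. Their orthonormal polar factors can be chosen real, and must be real when the gradients have full column rank.
        With real polar factors, a real initial pair produces only real iterates. On the data \eqref{eq:data}, every such iterate satisfies
        $$
        f(U^{(j)},V^{(j)})\le\Big(\frac {32}{\pi^4}+2\epsilon\Big)f_{\bbC}(\tau_k),\qquad\frac {32}{\pi^4}=0.3285\ldots .
        $$
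        The bound holds for all real pairs, so it is unaffected by the order of updating, by acceleration, and by real restarts.
  \item The KKT residual does not reveal the loss. By the real version of \cite[Theorem~3.2]{liwy:2026}, a real maximizer satisfies
        $\nabla_Uf=U\Lambda_1$ and $\nabla_Vf=V\Lambda_2$ with $\Lambda_1,\Lambda_2\succeq 0$.
        These are exactly the conditions that the same theorem requires of a complex maximizer.
  \item If a real answer is required, a complex run can still be used. Round its output $(U,V)$ by Algorithm~\ref{alg:round} and continue with real Gauss--Seidel-type updating.
        That iteration is monotone \cite[Theorem~4.1(a)]{liwy:2026}, so all later objective values are at least $(32/\pi^4)f(U,V)$.
        By Corollary~\ref{cor:main}, no procedure can guarantee a larger constant for all real data and all partitions.
\end{enumerate}

\section{Concluding Remarks}\label{sec:concl}
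We have compared \pjbsvd\ of real matrices over the real and the complex Stiefel manifolds.
The complex optimum is at most $\pi^4/32$ times the real one, and this constant cannot be lowered, even for the joint SVD of symmetric matrices.
A factor $2$ is already present for one block. The remaining factor $\pi^4/64$ requires many blocks to be made mutually orthogonal.

These are worst-case results about optimal values. They do not say how large the gap is for the data of a given application, or whether the complex
NPDo iteration finds the complex optimum. We have not determined $\gamma(\tau_k)$ for any fixed partition with $t\ge 2$, and we do not know whether the
constant $\pi^4/64$ that follows from Theorem~\ref{thm:example}(c) is the best one for enlarged real blocks.
The dependence on the number of matrices is also open. The real SVD of the best single matrix shows that the ratio is at most $N$,
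so at least four matrices are needed to come arbitrarily close to $\pi^4/32$. Our construction lets $N$ grow as $\epsilon\to 0$, and it would be interesting to know
whether a fixed $N$ suffices.

{\small
\begin{thebibliography}{99}

\bibitem{bhki:1990}
R.~Bhatia and F.~Kittaneh.
Norm inequalities for partitioned operators and an application.
{\em Math. Ann.}, 287:719--726, 1990.

\bibitem{bide:2025}
B.~Biaggi, J.~Draisma, and S.~Eggleston.
Real subrank of order-three tensors.
arXiv:2503.17273, 2025.

\bibitem{brbt:2009}
J.~Bri\"et, H.~Buhrman, and B.~Toner.
A generalized Grothendieck inequality and entanglement in XOR games.
arXiv:0901.2009, 2009.

\bibitem{copp:2011}
M.~Congedo, R.~Phlypo, and D.-T. Pham.
Approximate joint singular value decomposition of an asymmetric rectangular matrix set.
{\em IEEE Trans. Signal Process.}, 59:415--424, 2011.

\bibitem{frli:2018}
S.~Friedland and L.-H. Lim.
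Nuclear norm of higher-order tensors.
{\em Math. Comp.}, 87:1255--1281, 2018. arXiv:1410.6072.

\bibitem{fuha:1991}
W.~Fulton and J.~Harris.
{\em Representation Theory: A First Course}.
Springer, New York, 1991.

\bibitem{jopi:2022}
N.~Johnston and L.~Pipes.
Bounding real tensor optimizations via the numerical range.
arXiv:2212.12811, 2022.

\bibitem{kriv:1979}
J.-L. Krivine.
Constantes de Grothendieck et fonctions de type positif sur les sph\`eres.
{\em Adv. Math.}, 31:16--30, 1979.

\bibitem{lizh:2019}
J.~Li and S.~Zhang.
Polar decomposition based algorithms on the product of Stiefel manifolds with applications in tensor approximation.
arXiv:1912.10390, 2019.

\bibitem{liwy:2026}
R.-C. Li, L.~Wang, and M.~Yang.
An NPDo approach for principal joint SVD-type block diagonalization.
arXiv:2605.09202, 2026.

\bibitem{mass:2022}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
Finite free convolutions of polynomials.
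{\em Probab. Theory Related Fields}, 182:807--848, 2022.

\bibitem{meme:2013}
E.~S. Meckes and M.~W. Meckes.
Spectral measures of powers of random matrices.
{\em Electron. Commun. Probab.}, 18, no.~78, 2013. arXiv:1210.2681.

\bibitem{must:1999}
G.~A. Mu\~noz, Y.~Sarantopoulos, and A.~Tonge.
Complexifications of real Banach spaces, polynomials and multilinear maps.
{\em Studia Math.}, 134:1--33, 1999.

\bibitem{narv:2014}
A.~Naor, O.~Regev, and T.~Vidick.
Efficient rounding for the noncommutative Grothendieck inequality.
{\em Theory Comput.}, 10:257--295, 2014. arXiv:1210.7656.

\bibitem{prek:1973}
A.~Pr\'ekopa.
On logarithmic concave measures and functions.
{\em Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{sato:2015}
H.~Sato.
Joint singular value decomposition algorithm based on the Riemannian trust-region method.
{\em JSIAM Lett.}, 7:13--16, 2015.

\bibitem{yang:2019}
Y.~Yang.
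The epsilon-alternating least squares for orthogonal low-rank tensor approximation and its global convergence.
arXiv:1911.10921, 2019.

\bibitem{yehu:2022}
K.~Ye and S.~Hu.
When geometry meets optimization theory: partially orthogonal tensors.
arXiv:2201.04824, 2022.

\end{thebibliography}
}

\end{document}
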